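\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\we}{west}
\DeclareMathOperator{\ea}{east}
\DeclareMathOperator{\so}{south}
\DeclareMathOperator{\no}{north}

\begin{document}

\begin{frontmatter}
\title{Corner Occupying Theorem for Two-dimensional Rectangle Packing with an Oriented Ordering and $o(n)$ Extra Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the corner occupying theorem, $n$ rectangles that fit orthogonally into a rectangular container can be packed one at a time onto bottom-left corners. The O-tree and B*-tree representations describe such a packing by an ordering, the orientations and about $2n$ extra bits. This paper proves that $o(n)$ extra bits are enough to solve every feasible instance. A polynomial-time decoder turns these data into a sequence of corner occupying actions, not necessarily in the given order. The solution space therefore shrinks by a factor $4^{n-o(n)}$. The proof counts the packings that cannot be improved by moving $r$ rectangles. When $r\to\infty$, there are at most $2^{n+o(n)}n!$ of them. For $n$ a perfect square and $r=o(\sqrt n/\log n)$, this bound is attained up to a factor $2^{o(n)}$. For $r\ge\sqrt n\log n$, the number is smaller by a superexponential factor.
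\end{abstract}
\end{frontmatter}

\section{Introduction}
An instance of the Rectangle Packing (RP) problem consists of $n$ rectangles of sizes $w_j\times h_j$ and a container of size $W\times H$. The task is to put all the rectangles into the container, with sides parallel to its borders and without overlap, or to report that this is impossible. We make two assumptions. (1) The sizes are positive real numbers. If they are integers, every packing that we produce has integer coordinates. (2) A rectangle may be turned by $90^\circ$. In time bounds, an addition, subtraction or comparison of lengths counts as one step.

The problem occurs in stock cutting, in loading and in the layout of integrated circuits; see the survey \cite{iori}. Many algorithms for it search through a space of codes and use a fast procedure to turn each code into a packing. Such a scheme is \textbf{complete} if every feasible instance is solved by some code. The simplest code is an \emph{oriented ordering}, that is, an ordering of the rectangles together with an orientation for each. There are $2^nn!$ of these. How much must be added to an oriented ordering to obtain a complete scheme?

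Baker et al.\ \cite{baker} showed that the Bottom-Left heuristic, which adds nothing, can fail under every ordering. Lesh et al.\ \cite{lesh} showed that it is complete when the rectangles fill the container exactly. For general instances, Huang, Ye and Chen \cite{huang-int,huang-real} proved the corner occupying theorem: a feasible instance can always be solved by placing the rectangles successively onto bottom-left corners. Their theorem leaves the choice of the corner open at every step.

The cost of this choice has been studied in circuit layout. A sequence pair \cite{murata} adds a second ordering. Silvanus and Vygen \cite{silvanus} reduced the resulting factor $n!$ to $O(11.1^n)$, and proved that a factor $\Omega(6.8^n)$ is necessary if every packing is to be represented by pairwise spatial relations. The O-tree of Guo et al.\ \cite{guo} and the B*-tree of Chang et al.\ \cite{chang} only have to represent bottom-left stable packings. They add a tree, which costs about $2n$ bits, or a factor $\Theta(4^n/n^{3/2})$. We know of no published complete scheme with polynomial-time decoding that has a smaller factor.

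This paper reduces the factor to $2^{o(n)}$. We prove that \textit{if $n$ rectangles fit into a rectangular container, then a sequence of corner occupying actions that packs them can be computed in polynomial time from a suitable oriented ordering and $o(n)$ extra bits.} The ordering serves as a code, and the decoder chooses the order of placement itself. The bottom-left stable packings are too numerous to be coded so briefly. We therefore keep only those that cannot be improved by moving $r$ rectangles at once.

Section 2 fixes the notation. Section 3 proves the theorem. Section 4 shows that our count of these packings is essentially exact for slowly growing $r$, and that it stays so until $r$ reaches $\sqrt n$, up to logarithmic factors.

\section{Notations and definitions in rectangle packing problem}
The container is $[0,W]\times[0,H]$. A packing is a vector $\X=(x_1,y_1,v_1,\dots,x_n,y_n,v_n)$, where $(x_i,y_i)$ is the bottom-left vertex of rectangle $i$ and $v_i\in\{0,1\}$ is its orientation. The words width and height refer to a rectangle as it is placed. Logarithms have base 2. The first three definitions follow \cite{huang-int}.

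\begin{mydef}[Feasible Packing]
A packing is feasible if the rectangles lie in the container and have disjoint interiors.
\end{mydef}

\begin{mydef}[Bottom-Left Stability]
A rectangle is bottom-left stable if its left side and its bottom side each share a segment of positive length with another rectangle or with a border. A feasible packing is bottom-left stable if all its rectangles are.
\end{mydef}

\begin{mydef}[Corner Occupying Action]
This action adds one rectangle to a partial feasible packing, so that the result is feasible and the new rectangle is bottom-left stable.
\end{mydef}

\begin{mydef}[$r$-Stability]
Order the packings by $\sum_i(x_i+y_i)$, and break ties by the lexicographic order of the vectors. A feasible packing is $r$-stable if no smaller feasible packing differs from it in at most $r$ rectangles.
\end{mydef}

For $r\ge1$, an $r$-stable packing is bottom-left stable. In the remaining definitions, $\X$ is a fixed bottom-left stable packing. Its \emph{grid} consists of the lines through the borders and through the sides of its rectangles. A \emph{midline} lies halfway between two consecutive parallel grid lines.

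\begin{mydef}[Walls and Rooms]
Move every side of every rectangle inwards by a positive distance, less than a third of the smallest grid spacing, so that the $2n$ vertical sides get different abscissas. Extend each vertical side upwards and downwards until it meets a shrunken rectangle or a border. The extended vertical sides, the horizontal sides and the four borders are the \emph{walls}. They divide the container into rectangular \emph{rooms}. We identify each rectangle with the room formed by its shrunken copy, and call the other rooms empty.

The \emph{value} of a wall is its coordinate before the shrinking. The values of the four walls of a room bound its \emph{true rectangle}, which may be degenerate.
\end{mydef}

Values increase weakly with the positions of the walls. A grid cell lies in the true rectangle of a room exactly when its centre lies in the room. Hence the true rectangles tile the container.

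Walls do not cross. They meet in $8n+4$ \emph{junctions}: the four corners of the container, and one T-junction at each end of each wall that is not a border. A T-junction is a corner of exactly two rooms, and both its walls bound both rooms. It is the bottom-left or top-right corner of exactly one of them.

The incidence graph of walls and rooms is planar. To see this, join the centre of each room to its four sides, and contract the relative interior of each wall to a point.

\begin{mydef}[Support Trees]
We give each vertical wall that is not a border a \emph{link}, which is a room immediately to its left. The link of the right wall of rectangle $i$ is the room $i$. For the left wall of $i$, choose a horizontal midline through a segment where the left side of $i$ touches a rectangle or the border in $\X$. The link is the empty room just to the left of room $i$ on this midline. Its true width is zero and its true height is positive.

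The \emph{parent} of a vertical wall is the left wall of its link. This defines the \emph{$x$-tree}, whose root is the left border and whose edges are the links. The \emph{$y$-tree} on the horizontal walls is defined in the same way and is rooted at the bottom border. A \emph{root path} joins a wall to the root of its tree.
\end{mydef}

The value of a wall in the $x$-tree is the total width of the rectangles on its root path. The same holds in the $y$-tree with heights. An empty link has positive true height in the $x$-tree and zero true height in the $y$-tree. So no empty room belongs to both trees.

\begin{mydef}[Pinned Walls and Blocks]
A \emph{pinning} is a set of walls, called pinned, that contains the four borders. Join two rooms when they share an unpinned wall. The connected classes of rooms are the \emph{blocks}.
\end{mydef}

\begin{mydef}[Branches and Crossings]
Let $F_x$ and $F_y$ be the unions of the root paths of the pinned walls in the two trees. A \emph{fork} is a wall with at least two children in $F_x$ or in $F_y$. The pinned walls and the forks cut $F_x$ and $F_y$ into paths, called \emph{$x$-branches} and \emph{$y$-branches}. A \emph{crossing} is a room that lies on a branch of each kind.

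For a crossing $c$, let $\we(c)$ and $\ea(c)$ be the previous and the next crossing on its $x$-branch, if they exist. Define $\so(c)$ and $\no(c)$ likewise on its $y$-branch. We call $c$ \emph{regular} if $\so(\we(c))$ and $\we(\so(c))$ exist and are equal.
\end{mydef}

Every crossing is a rectangle. The rooms of a branch lie in one block, because its inner walls are unpinned. If $K$ walls are pinned, then $F_x$ and $F_y$ have at most $K$ leaves in total. So there are at most $K$ forks and at most $2K$ branches.

We use three published results.
\begin{enumerate}[(A)]
\item Every bottom-left stable packing can be built by a sequence of corner occupying actions (Theorem 1 of \cite{huang-int}, and of \cite{huang-real} for real sizes).
\item For every $t>0$, one can delete $O(p/\sqrt t)$ vertices from a planar graph with $p$ vertices so that each remaining component has at most $t$ vertices \cite{lipton}.
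\item A simple planar graph with $p$ vertices has a code of $O(p)$ bits, from which an isomorphic graph can be computed in polynomial time \cite{turan}.
\end{enumerate}
Given the packing, the sequence in (A) is found in polynomial time by repeatedly placing any rectangle that already has a left and a bottom support.

\section{Strong Corner Occupying Theorem}
We need three lemmas. The first cuts a packing into small blocks, as is customary in the coding of planar graphs \cite{he}. This section uses it only with $s=1$.

\begin{mylem}[Pinning Lemma]\label{pin}
There is a constant $C\ge1$ with the following property. For all integers $1\le s\le r\le n$, every bottom-left stable packing has a pinning such that:
\begin{enumerate}[(1)]
\item every block has at most $r$ rooms;
\item at most $Cn\sqrt{s/r}$ walls are pinned;
\item the rooms of $F_y$ are covered by at most $Cn/\sqrt{rs}$ root paths of the $y$-tree and at most $Cn\sqrt{s/r}$ further rooms.
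\end{enumerate}
The same statement holds with $x$ in place of $y$.
\end{mylem}

\begin{myprf}
Let $\Gamma$ be the plane graph whose vertices are the junctions. Its edges are the pieces of wall between consecutive junctions and, in each room, the diagonal from the bottom-left to the top-right corner. A junction lies on at most one diagonal, so all degrees are at most 4.

The horizontal edges and the diagonals of the links of the $y$-tree form a spanning forest of $\Gamma$. It has two trees, one of which is the top border. Root each at a leaf, and repeatedly cut off a minimal rooted subtree with at least $s$ vertices. This divides the junctions into at most $(8n+4)/s+2\le14n/s$ connected parts, each of size at most $3s$.

Contract the parts and apply (B) with $t=r/(3s)$. We delete $O(n/\sqrt{rs})$ parts, which contain $O(n\sqrt{s/r})$ junctions. Every remaining component of $\Gamma$ has at most $r$ junctions. Pin the borders and the two walls through each deleted junction. This gives (2).

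Consider a deleted part that is not on the top border. The horizontal walls meeting it form a subtree of the $y$-tree with fewer than $3s$ links. Their root paths are covered by this subtree and the root path of its lowest wall. This gives (3).

An unpinned wall has all its junctions in one remaining component. The diagonal of a room has an end on each of the four walls of the room. Hence all unpinned walls of a room lie in the same component, and so do all unpinned walls of a block. In a block with more than one room, every room has an unpinned wall, so its diagonal has an end in that component. Different diagonals have different ends, which gives (1).

For $F_x$, use the vertical edges and the $x$-tree instead. $\square$
\end{myprf}

The next lemma says that the branches form a square mesh with few defects. The idea that such a mesh has a short description is known from mesh processing \cite{eppstein}.

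\begin{mylem}[Crossing Lemma]\label{cross}
If $K$ walls are pinned, then at most $12K$ crossings are not regular.
\end{mylem}

\begin{myprf}
Draw the branches inside the planar incidence graph of walls and rooms. Keep the $V$ crossings as vertices, and the pieces of branch between consecutive crossings as edges. On each branch that has a crossing, add a short pendant edge before the first crossing and after the last. Let $e\le4K$ be the number of pendant edges. Every crossing now has degree 4, with its edges in the cyclic order west, north, east, south.

This plane graph has $V+e$ vertices and $2V+e/2$ edges. Count the faces of each connected component separately. By Euler's formula there are at least $V-e/2$ faces. At most $e$ of them contain a pendant edge, so the number $f$ of the others is at least $V-3e/2$.

Walk around one of these $f$ faces, keeping it on the right. The walk turns right at every vertex, so its steps go east, south, west and north in cyclic order. Its length is therefore $4k$ for some $k\ge1$, and the face occupies exactly $k$ south-west angles of crossings. There are $V$ such angles. If $f_1$ of the faces have $k=1$, then $f_1+2(f-f_1)\le V$, and so
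\[
f_1\ge 2f-V\ge V-3e\ge V-12K .
\]
If a face with $k=1$ occupies the south-west angle of $c$, then $\ea(\no(\we(\so(c))))=c$. This says that $c$ is regular. $\square$
\end{myprf}

Divide the rectangles that are not crossings into \emph{groups}. There is one group for each branch, consisting of those that lie on it. There is also one group for each block, consisting of those of its rectangles that lie on no branch.

\begin{mylem}[Decoding Lemma]\label{dec}
There is an algorithm whose input is an instance, an integer $2\le r\le n$, an oriented ordering and a binary word, whose running time is $r^{O(r)}n^{O(1)}$, and which has the following property. Suppose that an $r$-stable packing $\X$ has a pinning with $K$ walls whose blocks have at most $r$ rooms. Then the algorithm outputs $\X$ for some oriented ordering and some word of $O(K\log r)$ bits. Moreover, there are at most $7K$ groups, and the order within each group does not affect the output.
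\end{mylem}

\begin{myprf}
\emph{The regions.} For a block $B$, let $\Omega_B$ be the union of the nondegenerate true rectangles of its rooms. These regions have disjoint interiors, and $\X$ places the rectangles of $B$ inside $\Omega_B$.

Let $Q(a,c)$ be the indicator function of $\{x\ge a,\ y\ge c\}$. Away from the grid lines, the indicator of a true rectangle $[a,b]\times[c,d]$ is
\begin{equation}\label{quad}
Q(a,c)-Q(b,c)-Q(a,d)+Q(b,d).
\end{equation}
Sum (\ref{quad}) over the rooms of $B$. If the two rooms with a corner at a T-junction both belong to $B$, their terms cancel. Call the remaining terms the \emph{corner terms} of $B$. They determine $\Omega_B$.

If the two rooms at a T-junction lie in different blocks, then both its walls are pinned. There are at most $2K$ such junctions. Counting also the corners of the container, all blocks together have at most $4K+4\le5K$ corner terms, and these involve only pinned walls. Every block has a corner term, since the same sum is nonzero when positions of walls are used instead of values. So there are at most $5K$ blocks and at most $7K$ groups.

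\emph{The code.} The incidence graph $G$ of blocks and pinned walls is a minor of the incidence graph of rooms and walls. It is thus planar, with at most $6K$ vertices. The word begins with the code of $G$ given by (C), and we number the vertices as they are decoded. A constant number of bits per vertex tells whether it is a block, a vertical wall or a horizontal wall, and identifies the borders.

The ordering lists the rectangles block by block, oriented as in $\X$. Within a block it first lists the crossings, one $x$-branch after another and from west to east on each. It then lists the groups, one after another.

A block has at most $r$ rectangles, $4r$ walls and $2r$ branches. We refer to these by numbers local to the block, each of $O(\log r)$ bits. Its rectangles are numbered as in the ordering. Its pinned walls are numbered in the order of $G$, followed by its unpinned forks. An unpinned fork is incident with only one block, so it needs no other name. For each block, the word records:
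\begin{enumerate}[(1)]
\item the number of its rectangles;
\item the sign and the two walls of each corner term;
\item for each branch, its kind, its first and last wall, and the interval of the ordering that holds its group;
\item for each $x$-branch, the interval that holds its crossings;
\item each crossing $c$ that is not regular, together with $\so(c)$ or, if $\so(c)$ does not exist, the $y$-branch of $c$.
\end{enumerate}
By Lemma \ref{cross} there are $O(K)$ records in all. With delimiters, the word has $O(K\log r)$ bits.

\emph{Recovering the regions.} Record (4) gives the maps $\we$ and $\ea$. For a regular crossing we have
\[
\so(c)=\ea(\so(\we(c))).
\]
So the decoder can compute $\so$ along every $x$-branch from west to east, using (5) at the other crossings. Iterating $\so$ leads from any crossing to the first crossing of its $y$-branch, and (5) names that branch.

The decoder now knows the set of rectangles on each branch. Their total width or height is the difference between the values of the two ends of the branch. Starting from the roots, which have value 0, it obtains the values of all pinned walls in the two trees. The other two borders have values $W$ and $H$. Record (2) then gives every region $\Omega_B$.

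\emph{Filling the regions.} The restriction of $\X$ to the rectangles of $B$ is their least packing in $\Omega_B$, in the order of Definition 4. Indeed, substituting a smaller one would give a smaller feasible packing that differs from $\X$ in at most $r$ rectangles.

In this least packing no rectangle can slide left inside $\Omega_B$. So its abscissa is the value of one of the at most $2r$ pinned vertical walls of $B$, or the abscissa of the right side of another rectangle of $B$. The same holds for ordinates. As in \cite{mari}, we try all orientations and all choices of these two references. There are at most $(18r^2)^r$ choices. Each choice without circular references determines a candidate, and we keep the least candidate that lies in $\Omega_B$ without overlap.

This recovers $\X$, and it uses each group only as a set. On a malformed input the decoder stops without output. $\square$
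\end{myprf}

\begin{mythem}\label{count}
For $2\le r\le n$, every $r$-stable packing can be computed in time $r^{O(r)}n^{O(1)}$ from the instance, an oriented ordering and a word of $O(n\log r/\sqrt r)$ bits. In particular, an instance has at most
\[
2^n\,n!\;2^{O(n\log r/\sqrt r)}
\]
$r$-stable packings.
\end{mythem}

\begin{myprf}
Lemma \ref{pin} with $s=1$ gives a pinning with $K\le Cn/\sqrt r$. Apply Lemma \ref{dec}. $\square$
\end{myprf}

\begin{mythem}[Strong Corner Occupying Theorem]\label{main}
There is a polynomial-time algorithm that receives $n$ rectangles, a rectangular container, an oriented ordering and a word of
\[
O\!\left(\frac{n(\log\log n)^{3/2}}{\sqrt{\log n}}\right)=o(n)
\]
bits, and has the following property. If the rectangles fit orthogonally into the container, then for some oriented ordering and some word it outputs a sequence of corner occupying actions that packs them all.
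\end{mythem}

\begin{myprf}
The feasible packings form a nonempty compact set. Minimizing $\sum_i(x_i+y_i)$, and then each entry of the vector in turn, gives a least one. It is $r$-stable for every $r$.

Small $n$ can be handled by exhaustive search. For large $n$, apply Theorem \ref{count} with $r=\lfloor\log n/\log\log n\rfloor$. Then $r^{O(r)}=n^{O(1)}$, and the word has the stated length. The algorithm checks that the decoded packing is feasible and bottom-left stable, and outputs the sequence given by (A). $\square$
\end{myprf}

If rotation is forbidden, the same proofs apply with the orientations fixed, and the solution space has size $n!\,2^{o(n)}$.

Note that bottom-left stability alone cannot replace $r$-stability in Theorem \ref{count}. Let $3$ divide $n$, let rectangle $i$ have size $4^i\times(4^i+1)$, and take a very large container. Every oriented ordering gives a bottom-left stable row along the floor. Cut the ordering into consecutive triples. If a triple $a,b,c$ decreases in size, we may instead put $c$ on top of $b$, against $a$, and continue the row from $b$. One order of a triple in six allows this, so we obtain $2^nn!\,(7/6)^{n/3}$ different bottom-left stable packings. Any scheme that represents all of them, as the O-tree does, needs $\Omega(n)$ extra bits.

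\section{The Case of Large $r$}
Can a larger $r$ also reduce the factor $2^nn!$ in Theorem \ref{count}? We show that the answer changes near $r=\sqrt n$.

\begin{mythem}\label{lower}
Let $n=M^2$ and $1\le r\le M-3$, with $M$ and $r$ integers. There is an integral instance with $n$ rectangles that has at least $2^n\,n!\;2^{-O(r\sqrt n\log n)}$ $r$-stable packings.
\end{mythem}

\begin{myprf}
\emph{The instance.} Put $P=(2n+1)^{2r}+1$. Choose a set $D$ of $2n$ integers in $[1,P]$ whose subsets of size at most $r$ have different sums. This can be done greedily, since each new element need only avoid at most $(2n+1)^{2r}$ differences of earlier sums. For $1\le i,j\le M$, put
\[
q=4nP+1,\quad a_j=3^jq,\quad b_i=3^{2M+1-i}q,\quad U=(M+1)3^{2M+1}q .
\]
The container is $MU\times MU$.

Take one rectangle for each cell $(i,j)$ of an $M\times M$ array, where $i$ is the column and $j$ is the row. By a \emph{side} we now mean one of the two dimensions of a rectangle. The widths in the first and last column, and the heights in the first and last row, are \emph{fitted} sides. Every other side is \emph{coded}: it has length $U+d$, with a different $d\in D$ for each side.

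Permute and rotate the $m=(M-2)^2$ inner rectangles in all $2^mm!$ ways. Let $\sigma_j$ be the sum of the numbers $d$ over the coded widths in row $j$, and let $\tau_i$ be the sum over the coded heights in column $i$. These sums lie in $[1,MP]$. Hence at least
\begin{equation}\label{many}
\frac{2^m\,m!}{(MP)^{2M}}\ \ge\ 2^n\,n!\;2^{-O(r\sqrt n\log n)}
\end{equation}
arrangements have the same sums. Keep these arrangements. Give the first and last rectangles of row $j$ the widths $U+a_j$ and $U-a_j-\sigma_j$. Give the first and last rectangles of column $i$ the heights $U+b_i$ and $U-b_i-\tau_i$. Then every row has total width $MU$, and every column has total height $MU$.

\emph{Feasibility.} Let the abscissa of a rectangle be the total width before it in its row, and its ordinate the total height below it in its column. Two rectangles in one row or one column do not overlap. Consider cells $(i,j)$ and $(i',j')$ with $j<j'$. If $i<i'$, the first rectangle ends at abscissa at most $iU+a_j+MP\le iU+a_{j'}$, and the second begins no earlier. If $i>i'$, the first ends at ordinate at most $jU+b_i+MP\le jU+b_{i'}$, and the second begins no lower. So each arrangement that we kept gives a feasible packing $\X$.

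\emph{The form of an arbitrary packing.} Every side is longer than $\ell=MU/(M+1)$. In any feasible packing, each rectangle therefore has one of the $M^2$ points $(i\ell,j\ell)$, $1\le i,j\le M$, in its interior. By counting, it has exactly one. This assigns a cell to each rectangle, and in $\X$ it is the cell used above.

The widths in a row sum to at most $MU$, and so do the heights in a column. All sides together have length $2M\cdot MU$, so equality holds in every row and column. Thus the cells and orientations determine the packing by the same rule as above. Say that a horizontal side belongs to the row of its rectangle, and a vertical side to the column.

\emph{Stability.} Let a feasible packing $\Y$ differ from $\X$ in at most $r$ rectangles. Write each side as $U+q\mu+\nu$, where $q\mu$ is its term $\pm a_j$ or $\pm b_i$, and $\mu=0$ for a coded side. The numbers $|\nu|$ sum to at most $4nP<q$.

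Since $r<M-2$, row $j$ contains an unchanged rectangle that is neither first nor last. The rectangles before it in the row have the same number and the same total width in $\X$ and $\Y$. So the numbers $\mu$ of their widths sum to $3^j$ in $\Y$ too. In this sum every power of 3 has coefficient $-1$, $0$ or $1$, and such representations are unique. Hence the side $U+a_j$ belongs to row $j$ in $\Y$. Apply the same argument to the other end of the row, and to the columns. It shows that every fitted side belongs to the same row or column in both packings.

Now fix a row or column. In each packing, its coded sides on changed rectangles give a subset of $D$ of size at most $r$. The two subsets have equal size and equal sum, so they coincide. Every side therefore belongs to the same row or column in both packings, and $\Y=\X$. Thus all the packings counted in (\ref{many}) are $r$-stable. $\square$
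\end{myprf}

For larger $r$ we use a known property of dissections (see \cite{ackerman}), with a proof for completeness.

\begin{mylem}\label{once}
A root path of the $x$-tree and a root path of the $y$-tree share at most one room.
\end{mylem}

\begin{myprf}
Extend the first path to a sequence of rooms that reaches the right border, the right wall of each being the left wall of the next. Draw a curve that crosses these rooms horizontally at half their height and runs along the vertical walls between them. It divides the container into a lower and an upper part, and it avoids the relative interior of every horizontal wall.

A room outside the sequence has its bottom and top walls in the same part. A room in the sequence has its bottom wall in the lower part and its top wall in the upper part. So the second path passes from the lower to the upper part at each common room, and it never passes back. $\square$
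\end{myprf}

\begin{mythem}\label{large}
For all sufficiently large $n$ and every integer $r$ with $\sqrt n\log n\le r\le n$, an instance has at most
\[
2^{O(n)}\,n!\,(\sqrt n/r)^{n/4}\ \le\ n!\;2^{-\Omega(n\log\log n)}
\]
$r$-stable packings.
\end{mythem}

\begin{myprf}
Fix an $r$-stable packing. As long as some root path of the $y$-tree contains more than $\sqrt n$ unmarked rectangles, mark them. At the end, each root path of the $y$-tree contains at most $\sqrt n$ unmarked rectangles. The marked rectangles lie on at most $\sqrt n$ such paths. By Lemma \ref{once}, each root path of the $x$-tree contains at most $\sqrt n$ of them.

One of the two classes has at least $n/2$ members. Since Lemma \ref{pin} is symmetric, we may assume that a set $S$ of at least $n/2$ rectangles has at most $\sqrt n$ members on each root path of the $y$-tree.

Apply Lemma \ref{pin} with $s=\lceil64C^2n/r\rceil$, which is at most $r$ for large $n$. The number of pinned walls is at most
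\[
K=Cn\sqrt{s/r}=O(n^{3/2}/r)=O(n/\log n).
\]
The rooms of $F_y$ are covered by at most $\sqrt n/8$ root paths and at most $K$ further rooms. So $F_y$ contains at most $n/8+K\le n/4$ members of $S$. The number $m$ of crossings is therefore at most $3n/4$.

The word of Lemma \ref{dec} has $O(K\log r)=O(n)$ bits. Given the word and the orientations, the packing is determined by the rectangle at each crossing and by the group of every other rectangle. Since $7K\le n$, there are at most
\[
n^m(7K)^{n-m}\le n^n(7K/n)^{n/4}
\]
possibilities. Multiply by the $2^{O(n)}$ words and orientations, and use $n^n\le e^nn!$. $\square$
\end{myprf}

By Theorems \ref{count} and \ref{lower}, the largest possible number of $r$-stable packings is $2^{n\pm o(n)}n!$ when $n$ is a perfect square, $r\to\infty$ and $r=o(\sqrt n/\log n)$. This lower bound concerns schemes that keep every $r$-stable packing, and it does not exclude smaller complete schemes of other kinds. Theorem \ref{large} goes below $n!$, but for such $r$ our decoder is no longer polynomial. We are left with the following question.

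\textit{Can the extra word in Theorem \ref{main} be dropped altogether, so that a polynomial-time algorithm packs every feasible instance from a suitable oriented ordering alone?}

\end{document}
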